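# Normal controls and the optimal rate of projection algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $N$ closed convex sets in a Hilbert space are linearly regular with mean-square constant $\kappa$. Projecting onto a randomly chosen set multiplies the expected squared distance to the intersection by at most $1-\kappa^{-2}$. We show that randomness is not needed for this rate when $\kappa$ is large. The digits of any normal number in base $N$, interrupted at long regular intervals by a cyclic sweep, give the asymptotic factor $\exp(-(1-\epsilon)\kappa^{-2})$. This holds for all sets and all starting points once $\kappa$ exceeds a threshold that depends only on $N$, $\epsilon$, and the spacing of the sweeps. The threshold is not explicit. In the worst case, no order of unrelaxed projections improves the constant $1$ by more than $O(N^{-1/3})$. The proof rests on a nonanticipation theorem for stationary sequences of projections, in which the sets may depend on the entire control.

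**Key words.** convex feasibility problem, intermittent control, linear regularity, normal sequence, random projections, Bernoulli shift

## 1. Introduction, background, and notation

Let $C_1,\dots,C_N$, where $N\ge2$, be closed convex subsets of a real Hilbert space $X$, with projections $P_1,\dots,P_N$ and intersection $C\neq\emptyset$. A *control* is a sequence $(i_t)$ of indices. It generates the algorithm
$$x_{t+1}=P_{i_t}x_t. \tag{1.1}$$

Bauschke and Borwein [2, Thm. 5.7] proved that every intermittent control gives linear convergence if the sets are boundedly linearly regular. We ask how fast a control can be. Regularity will be measured by a constant $\kappa$ such that
$$d^2(x,C)\le\kappa^2D(x),\qquad\text{where}\quad D(x):=\frac1N\sum_{i=1}^Nd^2(x,C_i). \tag{1.2}$$
This is needed only on the closed ball $B$ with center $P_Cx_0$ and radius $d(x_0,C)$. The familiar choices compare as follows.

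**I. Cyclic control.** Of the order of $N^2\kappa^2$ projections may be needed to halve the error, even for hyperplanes and for every cyclic order (Sun and Ye [14]).

**II. Weighted and remotest set control.** Of the order of $\kappa^2$ steps suffice, but each step examines all $N$ sets.

**III. Independent uniform indices.** Here $\mathbb E\,d^2(x_t,C)\le(1-\kappa^{-2})^td^2(x_0,C)$. See Strohmer and Vershynin [13] for hyperplanes, and Nedić [10] and Necoara, Richtárik, and Patrascu [9] for convex sets.

Sun and Ye [14, §1.3] asked, in the linear case, whether a deterministic method can come close to III. We show that on sufficiently ill-conditioned problems a deterministic control attains the rate in III, including its constant, for arbitrary convex sets.

DEFINITION 1.1 (control). A sequence over a finite alphabet is *normal* if, for every $m$, its successive disjoint blocks of length $m$ are asymptotically equidistributed (this agrees with the usual definition [11]). A *normal control with spacing $p$* is obtained from a normal sequence over $\{1,\dots,N\}$ by inserting $1,2,\dots,N$ after every $p$ terms.

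These controls are intermittent. Champernowne's construction [4], carried out in base $N$, gives an explicit one. Our main result (Theorem 5.4) contains the following statement.

> For all $N,p$ and $\epsilon\in\,]0,1[$ there is a number $\kappa_0$ with this property. If the control is normal with spacing $p$, and (1.2) holds on $B$ with $\kappa\ge\kappa_0$, then (1.1) converges to some $x^*\in C$, and
> $$\limsup_{t\to\infty}\frac1t\log\|x_t-x^*\|^2\le-\frac{1-\epsilon}{\kappa^2}\cdot\frac p{p+N}.$$

The factor $p/(p+N)$ can be made arbitrarily close to $1$. Example 5.7 shows that the resulting constant is optimal for (1.1) as $N\to\infty$, even among controls chosen with full knowledge of the sets. Under a Hölder error bound with exponent greater than one, we obtain the corresponding sublinear rate with no threshold. Relaxed projections onto supersets are covered as well.

The difficulty is the order of the quantifiers. The proof of III uses that $i_t$ is independent of $x_t$. If the control is fixed first, then the sets can be adapted to it, and an infinite-dimensional iterate has room to store arbitrarily many indices. The iterate might therefore approach each set shortly before that set is used. Theorem 4.4 rules this out in the limit.

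That theorem is in the spirit of Agafonov's theorem that finite automata cannot predict normal sequences [1], and of Crauel's results on anticipating invariant measures of finite-dimensional random systems [5]. We have neither a finite state space nor any compactness of the orbits. We know of no earlier deterministic control for which the constant in III has been established for general convex sets.

Section 2 collects two tools. In §3 we bound the memory of certain cocycles over a Bernoulli shift, which is the main work. Nonanticipation is proved in §4, and rates of convergence are deduced in §5.

FACTS 1.2 (see [2, Facts 1.5 and Thm. 2.16]).

(i) If $c\in C_i$, then $\langle x-P_ix,\,c-P_ix\rangle\le0$. Hence $\langle x-P_ix,\,y-P_ix\rangle\le\|x-P_ix\|\,d(y,C_i)$ for all $y$.

(ii) If $(x_t)$ is Fejér monotone with respect to $C$ and $d(x_t,C)\to0$, then $x_t\to x^*\in C$ and $\|x_t-x^*\|\le2d(x_t,C)$.

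## 2. Two tools: Diffusive cocycles and antithetic samples

**Setting.** Let $\mathcal A$ be an alphabet with $q\ge2$ letters. Give $\Omega:=\mathcal A^{\mathbb Z}$ the uniform product measure and the shift $(S\omega)_t:=\omega_{t+1}$. Let $H$ be a separable real Hilbert space. The norm and inner product of $L^2(\Omega;H)$ carry the subscript $2$. A function is *local* if it depends on finitely many coordinates. Intervals of times consist of integers, and $E_J$ is conditional expectation given the coordinates in $J$.

We use the standard product expansion [12, Chap. 8]. Fix a real orthonormal basis of $L^2(\mathcal A)$ containing $1$. A *monomial* $\chi$ of *degree* $d$ is a product of $d$ nonconstant basis functions of distinct coordinates. Then $|\chi|\le q^{d/2}$, and an interval $J$ carries at most $(q|J|)^d$ such monomials. Let $\Pi_d$ be the projection onto degree $d$. The *noise operator* $\mathsf N_\theta:=\sum_d\theta^d\Pi_d$ keeps each coordinate with probability $\theta$ and resamples it otherwise. These operators commute with the shift and with every $E_J$.

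A nonconstant monomial fits into at most $|J|$ translates of $J$. Therefore
$$\sum_{t\in\mathbb Z}\|E_J(u\circ S^t)\|_2^2\le|J|\,\|u\|_2^2\qquad\text{whenever }\mathbb Eu=0. \tag{2.1}$$

A *coupling* is a local function $T\ge0$ on $\Omega^2$ whose integral in either variable is $1$. We identify it with the operator $Tg(\omega):=\mathbb E_{\omega'}[T(\omega,\omega')g(\omega')]$.

DEFINITION 2.1. The *cocycle* of $s\in L^2(\Omega;H)$ is defined by $x_0:=0$ and $x_{t+1}:=x_t-s\circ S^t$ for $t\in\mathbb Z$. Thus $x_{t+v}-x_t=x_v\circ S^t$. It is *diffusive* if $\|x_t\|_2^2\le K|t|$ for some $K\ge1$ and all $t$; this forces $\mathbb Es=0$. For finite $V\subset\mathbb Z$, put
$$z_V:=\frac1{|V|}\sum_{v\in V}x_v.$$
If $L$ is a power of $2$, an *$L$-window* is an interval $[a,a+L)$ with $0\le a\le4L$.

LEMMA 2.2 (logarithmic bound). *For a diffusive cocycle, an $L$-window $V$, and any interval $J$,*
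$$\|E_Jz_V\|_2^2\le K|J|(2+\log_2L)^2.$$

*Proof.* By convexity and (2.1),
$$\|E_J(z_{[a,a+L)}-z_{[0,L)})\|_2^2\le\frac1L\sum_{0\le v<L}\|E_J(x_a\circ S^v)\|_2^2\le K|J|\,\frac aL .$$
Taking $a=L$ shows that $\|E_J(z_{[0,2L)}-z_{[0,L)})\|_2\le\frac12\sqrt{K|J|}$. Start from $z_{[0,1)}=0$, double the length $\log_2L$ times, and then translate. ∎

FACT 2.3 (Zhai [16, Thm. 1.1]). *Let $Y_1,\dots,Y_R$ be independent, identically distributed, centered vectors in $\mathbb R^m$ with $|Y_r|\le\beta$. The quadratic Wasserstein distance between $R^{-1/2}\sum Y_r$ and the centered Gaussian vector with the same covariance is at most $5\sqrt m\,\beta(1+\log R)/\sqrt R$.*

LEMMA 2.4 (antithetic samples). *Let $\mathcal B$ be a finite set with the uniform measure. Let $F:\mathcal B\to\mathbb R^m$ have mean zero, with $m\le Q$ and $|F|^2\le Q$. Then there is a random pair $(\zeta,\zeta')$, each member uniform on $\mathcal B^R$, such that $\zeta'$ is exchangeable given $\zeta$ and*
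$$\mathbb E\Big|\frac1R\sum_{r=1}^R\big(F(\zeta_r)+F(\zeta'_r)\big)\Big|^2\le\frac{100\,Q^2(1+\log R)^2}{R^2}.$$

*Proof.* By Fact 2.3, the normalized sum and its negative are close to the same Gaussian vector. Couple them optimally, sample $\zeta$ and $\zeta'$ given their sums, and permute $\zeta'$ at random. ∎

## 3. The memory of a cocycle: Basic estimates

The next result replaces the logarithm in Lemma 2.2 by an absolute constant, under a one-sided hypothesis.

PROPOSITION 3.1. *Suppose the cocycle of $s$ is diffusive, $\gamma>0$, and $\Phi\in L^1(\Omega^2)$ has the following properties.*

(a) *$\mathbb E_{\omega'}\Phi(\omega,\omega')=0$ and $\Phi(\omega,S^v\omega')=\Phi(\omega,\omega')+\langle s(\omega),x_v(\omega')\rangle$ for all $v$.*

(b) *There is $K'$ such that $|\mathbb E[\Phi\cdot f\otimes g]|\le K'\|f\|_\infty\|g\|_2$ for all local $f,g$.*

(c) *$\mathbb E[\Phi T]\le\gamma$ for every coupling $T$.*

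*Then there are arbitrarily long intervals $V$ with $\|E_{\{-1\}}z_V\|_2^2\le2^{19}\gamma$.*

The idea is as follows. Suppose the cocycle remembers much about one block of letters. A coupling that retains a sparse set of blocks then violates (c), unless much more is remembered about several blocks jointly. Repeating this gives doubly exponential growth, which Lemma 2.2 forbids.

*Proof.* Let $n$ be a large integer. All $o(\cdot)$ terms refer to $n\to\infty$. They are uniform in all variables except $q,s,\Phi$, which are fixed.

**Step 1: Scales.** Put $k:=n^3$, $\lambda:=2^{-1/n}$, $\ell_0:=1$, and for $0\le i\le n$,
$$L_i:=(2^n\ell_i)^{10k},\qquad\ell_{i+1}:=L_i^4,\qquad\theta_i:=\tfrac12\lambda^{n-i}\in[\tfrac14,\tfrac12].$$
Define the memory at level $i$ by
$$\mu_i:=\frac1{\ell_i}\min_V\sum_{d=1}^k\theta_i^{2d}\,\|\Pi_dE_{[-\ell_i,0)}z_V\|_2^2,$$
where $V$ ranges over the $L_i$-windows. Let $\Lambda:=K\sum_{d\ge1}4^{1-d}(2+d\log_2L_n)^2$. Since $\log L_{i+1}\le50k\log L_i$, Lemma 2.2 gives
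$$\mu_n\le\Lambda,\qquad\log\Lambda=O(n\log n). \tag{3.1}$$

Fix $i<n$. Write $\ell,L$ for $\ell_i,L_i$, and $\ell',L',\theta$ for $\ell_{i+1},L_{i+1},\theta_{i+1}$.

**Step 2: A centered process.** For $d\le k$, let $V_d$ be one fixed window attaining $\mu_{i+1}$. For $d>k$, let $V_d:=[0,(L')^d)$. Consider the formal series
$$y:=-\sum_{d\ge1}\Pi_dz_{V_d},\qquad y_t:=y\circ S^t.$$
We use it only after conditioning on finitely many coordinates, which makes the sum finite. By Lemma 2.2 and (3.1), for every interval $J$ and every $t$,
$$\|E_J\mathsf N_\theta y_t\|_2^2\le\Lambda|J|,\qquad\|E_{[-\ell',0)}\mathsf N_\theta y\|_2^2\le\ell'(\mu_{i+1}+o(1)). \tag{3.2}$$
Moreover $y_0-y_1=s-e$, where $e:=\sum_d|V_d|^{-1}\sum_{v\in V_d}\Pi_d(s\circ S^v)$. Convexity and (2.1) give
$$\|e\|_2\le\|s\|_2,\qquad\|E_Je\|_2^2\le|J|\,\|s\|_2^2/L'. \tag{3.3}$$

*Claim.* Suppose $T=\mathsf N_\theta T'\mathsf N_\theta$, where $T'$ is a symmetric positive semidefinite coupling that depends on an interval of length $\ell'$. Then
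$$\langle y_t,Ty_t\rangle_2-\langle y_{t+1},Ty_{t+1}\rangle_2\le2\gamma+o(1). \tag{3.4}$$

After a shift we may assume $t=0$. The left side is at most $2\langle s-e,Ty\rangle_2$, and $\langle e,Ty\rangle_2=o(1)$ by (3.2) and (3.3). By (a),
$$-\langle s(\omega),z_V(\omega')\rangle=\Phi(\omega,\omega')-\frac1{|V|}\sum_{v\in V}\Phi(\omega,S^v\omega').$$
For a monomial $\chi$ of degree $d\ge1$, take $V=V_d$ and integrate against $(T\chi)\otimes\chi$. Distinct translates of $\chi$ are orthogonal. So by (b), the last term contributes at most $K'q^{d/2}|V_d|^{-1/2}$ in absolute value. Since $T=1+\sum_{\chi\neq1}(T\chi)\otimes\chi$, summation yields
$$|\langle s,Ty\rangle_2-\mathbb E[\Phi T]|\le K'\sum_{d\ge1}(q^2\ell')^d|V_d|^{-1/2}=o(1).$$
The claim now follows from (c).

**Step 3: An auxiliary word.** Put $R:=L/\ell$ and $Q:=(2^n\ell)^k$. Let $F$ list the monomials of degrees $1,\dots,k$ on $\mathcal B:=\mathcal A^\ell$. For large $n$, Lemma 2.4 applies. Its bound is at most $2^{-nk}/R$, because $R\ge Q^9$.

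Cut $[0,\ell')$ into *groups* of length $4L$. In each group, using independent auxiliary randomness, do the following.

- Choose an offset uniformly in $[0,\ell)$. Starting there, read $R$ consecutive $\ell$-blocks $\zeta_1,\dots,\zeta_R$ of $\omega$. They lie in the first half of the group.
- Sample $\zeta'$ given $\zeta$, as in Lemma 2.4.
- Read the $R$ blocks $\beta_1,\dots,\beta_R$ of $\omega$ that fill the last quarter of the group.
- For each $r$, output $\beta_r$ or $\zeta_r'$ according to a fair coin.

List all outputs in order as $\xi=(\xi_1,\dots,\xi_m)$, where $m=\ell'/(4\ell)$. Since $\beta$ and $\zeta'$ are independent and uniform, $\xi$ is uniform on $\mathcal B^m$. Let $[t_j-\ell,t_j)$ be the position of the block $\beta_r$ associated with $\xi_j$. Then $t_m=\ell'$.

Define
$$\mathsf Cv:=\mathbb E[v(\omega)\mid\xi],\qquad\mathsf B:=\mathsf N_\lambda\mathsf C\mathsf N_\theta,\qquad u_t:=\mathsf By_t,$$
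where $\mathsf N_\lambda$ acts on the letters of $\xi$. Each $u_t$ has mean zero. Write $\mathsf P_j:=\mathbb E[\,\cdot\mid\xi_j]$.

**Step 4: The one-block terms.** Let $\chi$ be a monomial on $[-\ell,0)$ of degree between $1$ and $k$. Exchangeability, Lemma 2.4, and the uniform offset give
$$2\,\mathbb E[\chi(\xi_j)\mid\omega]=\chi\circ S^{t_j}-\frac1L\sum_{v\in W_j}\chi\circ S^{t_j-v}+\varepsilon_\chi,\qquad\sum_\chi\|\varepsilon_\chi\|_2^2\le\frac{2^{-nk}}R. \tag{3.5}$$
Here $W_j$ is an $L$-window (its left end lies between $2L$ and $3L$), and $\varepsilon_\chi$ depends only on the group of $j$. Put
$$G_j(\tau):=\sum_{d=1}^k\theta_i^d\,\Pi_dE_{[-\ell,0)}\Big(y_\tau-\frac1L\sum_{v\in W_j}y_{\tau+v}\Big).$$
We claim that
$$\|\mathsf P_ju_t\|_2=\tfrac12\|G_j(t-t_j)\|_2+o(\sqrt\ell). \tag{3.6}$$

Since $\lambda\theta=\theta_i$, the first two terms on the right of (3.5) produce exactly the coefficients of $\frac12G_j(t-t_j)$. By (3.2), the $\varepsilon_\chi$ produce a term of squared norm at most $4L\Lambda\,2^{-nk}/R=o(\ell)$.

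It remains to treat degrees above $k$. Let $v:=E_{[0,\ell')}\mathsf N_\theta y_t$. Within a group, the functions $\mathbb E[v\mid\zeta_r']$ are orthogonal and have equal norms. They depend on $v$ only through its conditional expectation given the group. So by (3.2) each has squared norm at most $4L\Lambda/R=4\Lambda\ell$. Also $\|\mathbb E[v\mid\beta_r]\|_2^2\le\Lambda\ell$. Hence $\|\mathsf P_j\mathsf Cv\|_2\le2\sqrt{\Lambda\ell}$. The operator $\mathsf N_\lambda$ multiplies degrees above $k$ by at most $\lambda^k=2^{-n^2}$, and (3.6) follows from (3.1).

We evaluate (3.6) at two times. For $0\le v\le5L$ we have $y_0-y_v=-x_v-\sum_{0\le t<v}e\circ S^t$. By (3.3) and the definition of $\mu_i$, it follows that $\|G_j(0)\|_2\ge\sqrt{\ell\mu_i}-o(\sqrt\ell)$. Therefore
$$\sum_j\|\mathsf P_ju_{t_j}\|_2^2\ge\ell'\big(\mu_i/32-o(1)\big). \tag{3.7}$$
On the other hand, the Cauchy–Schwarz inequality and (2.1) give
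$$\sum_j\|G_j(\ell'-t_j)\|_2^2\le(5L)^2\,\ell\,\|s-e\|_2^2=o(\ell').$$
Therefore
$$\sum_j\|\mathsf P_ju_{\ell'}\|_2^2=o(\ell'). \tag{3.8}$$

**Step 5: The recursion.** Fix $\pi\in\,]0,1]$. Let $\Delta_j$ keep each of the blocks $\xi_1,\dots,\xi_j$ independently with probability $\pi$ and resample all other blocks. A monomial involving exactly the blocks in a set $I$ is an eigenfunction of $\Delta_j$. The eigenvalue is $\pi^{|I|}$ if $I\subseteq\{1,\dots,j\}$, and $0$ otherwise. Thus, on functions of mean zero,
$$\Delta_0=0,\qquad\Delta_j-\Delta_{j-1}\succeq\pi\mathsf P_j,\qquad\Delta_m\preceq\pi\sum_j\mathsf P_j+\pi^2\,\mathrm{Id}.$$

Follow the quantity $\langle u_t,\Delta_ju_t\rangle_2$ from $t=0$ to $t=\ell'$, switching from $j-1$ to $j$ at time $t_j$. Each switch raises it by at least $\pi\|\mathsf P_ju_{t_j}\|_2^2$. Each time step lowers it by at most $2\gamma+o(1)$, by (3.4) with $T=\mathsf B^*\Delta_j\mathsf B$. Hence
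$$\pi\sum_j\|\mathsf P_ju_{t_j}\|_2^2\le(2\gamma+o(1))\ell'+\pi\sum_j\|\mathsf P_ju_{\ell'}\|_2^2+\pi^2\|u_{\ell'}\|_2^2.$$
Insert (3.7), (3.8), and (3.2). For large $n$ we obtain
$$\pi\mu_i/32\le3\gamma+\pi^2\mu_{i+1}\qquad\text{for all }i<n\text{ and }\pi\in\,]0,1].$$

Put $m_i:=\max\{1,\mu_i/(3\gamma)\}$ and choose $\pi:=m_{i+1}^{-1/2}$. Then $m_i\le64\sqrt{m_{i+1}}$. By (3.1),
$$m_0\le64^2\,m_n^{2^{-n}}\le2\cdot64^2$$
for large $n$. Finally, $\mu_0=\frac1{16}\|E_{\{-1\}}z_V\|_2^2$ for some $L_0$-window $V$, and $L_0\to\infty$. ∎

A *rule* is an integer-valued local function $\tau$ on $\Omega^2$. Given $0\le\rho\in L^2(\Omega)$, put
$$\Theta_\tau(\omega,\omega'):=\langle s(\omega),x_\tau(\omega')\rangle-\rho(\omega)\rho(S^\tau\omega').$$

THEOREM 3.2 (sublinear memory). *Suppose the cocycle of $s$ is diffusive and $\sup_\tau\mathbb E\,\Theta_\tau<+\infty$, where $\tau$ ranges over all rules. Then for every $\epsilon>0$ there is an integer $b\ge1$ such that*
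$$\|E_{[-b,0)}z_V\|_2^2\le\epsilon b$$
*for finite sets $V$ of arbitrarily large cardinality.*

*Proof.* As in the Gottschalk–Hedlund theorem [7], we take a supremum along orbits. Let $\Theta:=\sup_{t\in\mathbb Z}\Theta_t$. Every bounded measurable choice of $t$ can be approximated in probability by rules with the same bound. So monotone convergence gives $\Theta\in L^1$ and $\mathbb E\,\Theta=\sup_\tau\mathbb E\,\Theta_\tau$. Define
$$\beta(\omega):=\mathbb E_{\omega'}\Theta(\omega,\omega'),\qquad\Phi:=\beta-\Theta.$$

The cocycle identity gives property (a) of Proposition 3.1. Since $\mathbb Es=0$, the function $\mathbb E_\omega\Phi(\omega,\cdot)$ is shift invariant, and hence zero. Also $\Phi\le|\beta|+\rho\otimes\rho$. Consequently,
$$\mathbb E_\omega|\Phi(\omega,\omega')|\le2\,\mathbb E|\beta|+2\rho(\omega')\,\mathbb E\rho,$$
which gives (b).

Fix $\delta>0$ and a rule $\tau$ with $\mathbb E(\Theta-\Theta_\tau)\le\delta/2$. We may write $\Theta_\tau(\omega,\omega')=\langle(s,\rho)(\omega),F_{c(\omega)}(\omega')\rangle$, where $c(\omega)$ takes finitely many values and $F_c\in L^2(\Omega;H\oplus\mathbb R)$. Since $\Phi\le\beta-\Theta_\tau$,
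$$\frac1R\sum_{0\le v<R}\Phi(\omega,S^v\omega')\le\mathbb E_{\omega'}(\Theta-\Theta_\tau)+\|(s,\rho)(\omega)\|\,\max_c\Big\|\frac1R\sum_{0\le v<R}F_c(S^v\omega')-\mathbb EF_c\Big\|.$$
By the mean ergodic theorem and the Cauchy–Schwarz inequality, we can fix $R$ so that the left side has integral at most $\delta$ against *every* coupling.

Now take $b\ge R$ and regard $b$-blocks as letters. Consider
$$\bar x_t:=\frac1R\sum_{0\le u<R}(x_{tb+u}-x_u),\qquad\bar\Phi(\omega,\omega'):=\frac1{R^2}\sum_{0\le t<b}\ \sum_{0\le u,v<R}\Phi(S^{t+u}\omega,S^v\omega').$$
Then $(\bar x_t)$ is a diffusive cocycle for $S^b$, and $\bar\Phi$ satisfies (a), (b), and (c) with $\gamma=b\delta$. Proposition 3.1 gives arbitrarily long intervals $I$ with $\|E_{[-b,0)}\bar z_I\|_2^2\le2^{19}b\delta$.

Put $V:=bI+[0,R)$. Then $z_V=\bar z_I+z_{[0,R)}$, so
$$\|E_{[-b,0)}z_V\|_2^2\le2^{20}b\delta+2KR.$$
Choose $\delta:=2^{-21}\epsilon$, and then $b\ge\max\{R,4KR/\epsilon\}$. ∎

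## 4. Stationary runs: Basic properties and nonanticipation

**Setting.** A *sweep* is a word that contains each of the indices $1,\dots,N$. From now on, $\mathcal A$ consists of sweeps of a common length $h$. A point $w\in\Omega$ spells out a control $(i_t)_{t\in\mathbb Z}$, with $w_n$ occupying the times $[nh,nh+h)$. The main example is the set $\mathcal A_p$ of all words made of $p$ arbitrary indices followed by $1,\dots,N$.

DEFINITION 4.1. A *stationary run* is a random pair consisting of a uniformly distributed $w\in\Omega$ and a sequence $(x_t)_{t\in\mathbb Z}$ in $\ell_2$ with $x_0=0$. Its steps $s_t:=x_t-x_{t+1}$ must satisfy the following conditions.

(i) $\langle s_t,x_{u+1}-x_{t+1}\rangle\le0$ whenever $i_t=i_u$.

(ii) The joint law of $w$ and $(\langle s_t,s_u\rangle)_{t,u}$ is invariant and ergodic under the shift by one sweep.

(iii) The *energy* $\mathcal E:=\sum_{0\le j<h}\mathbb E\|s_j\|^2$ is finite.

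Condition (i) says that (1.1) holds for the sets $\overline{\operatorname{conv}}\{x_{u+1}:i_u=i\}$. These sets may depend on the whole control, including its future.

For local $f$, put $f_n:=f(S^nw)$ and $a_M(f,t):=\frac1M\sum_{0\le n<M}f_n\,s_{t+nh}$.

LEMMA 4.2 (profile). *Every sequence of integers $M\to\infty$ has a subsequence for which there are a separable Hilbert space $H$ and functions $\hat s_t\in L^2(\Omega;H)$, with $\hat s_{t+h}=\hat s_t\circ S$, such that*
$$\lim_M\mathbb E\langle a_M(f,t),a_M(g,u)\rangle=\langle\mathbb E[f\hat s_t],\mathbb E[g\hat s_u]\rangle \tag{4.1}$$
*for all local $f,g$ and all $t,u$. If $\hat x_0:=0$ and $\hat x_{t+1}:=\hat x_t-\hat s_t$, then $\|\hat x_t-\hat x_u\|_2^2\le\mathbb E\|x_t-x_u\|^2$.*

*Proof.* A diagonal argument makes all the limits exist. They form a positive semidefinite kernel, so they equal $\langle a(f,t),a(g,u)\rangle$ for vectors $a(f,t)\in H$ that are linear in $f$. Reindexing gives $a(f\circ S,t+h)=a(f,t)$.

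The empirical Gram matrix of finitely many monomials is bounded and tends to the identity almost surely. The averages of the squared steps converge in $L^1$. Hence Bessel's inequality gives, for $t<u$,
$$\sum_\chi\Big\|\sum_{t\le v<u}a(\chi,v)\Big\|^2\le\mathbb E\|x_t-x_u\|^2.$$
Take $\hat s_t:=\sum_\chi a(\chi,t)\chi$. ∎

We call $(\hat s_t)$ a *profile* of the run. The sequence $(\hat x_{vh})_{v\in\mathbb Z}$ is a cocycle, and $z_V$ will refer to it. Let $\rho_n:=\sum_{0\le j<h}\|s_{nh+j}\|$ and $\rho:=\mathbb E[\rho_0\mid w]$. For $0\le j<h$, define
$$\sigma_j(n,m):=\langle s_{nh+j},\,x_{nh+j+1}-x_{mh}\rangle.$$

LEMMA 4.3 (basic properties). *The cocycle $(\hat x_{vh})$ is diffusive. Along a further subsequence, the limits*
$$\Sigma_j(f,g):=\lim_M\frac1{M^2}\sum_{0\le n,m<M}\mathbb E[f_n\,g_m\,\sigma_j(n,m)]$$
*exist for all local $f,g$, and the following hold.*

(i) $|\Sigma_j(f,g)|\le3\,\mathbb E[\rho_0^2]\,\|f\|_\infty\|g\|_2$.

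(ii) $\Sigma_j(f,g\circ S^{-v})=\Sigma_j(f,g)-\langle\mathbb E[f\hat s_j],\mathbb E[g\hat x_{vh}]\rangle$.

(iii) *$\sum_j\Sigma_j(f,g)\ge-\mathbb E[f\rho]\,\mathbb E[g\rho]$ if $f,g\ge0$.*

(iv) $\sum_j\Sigma_j(1,1)=-\mathcal E/2$.

*Proof.* Sweep $m$ uses every index and stays within distance $\rho_m$ of $x_{mh}$. So Definition 4.1(i) yields
$$\sigma_j(n,m)\ge-\|s_{nh+j}\|\,\rho_m. \tag{4.2}$$
Telescoping gives
$$2\sum_{0\le n<M}\sum_j\sigma_j(n,m)=\|x_{mh}\|^2-\|x_{Mh}-x_{mh}\|^2-\sum_{0\le t<Mh}\|s_t\|^2. \tag{4.3}$$
Taking $m=0$, we get an estimate of the kind used by Jones [8]:
$$\|x_{Mh}\|^2\le2\rho_0\sum_{0\le n<M}\rho_n. \tag{4.4}$$
With Lemma 4.2, this proves diffusivity.

For $0\le m\le M$, (4.2)–(4.4) imply
$$\sum_{0\le n<M}\sum_j|\sigma_j(n,m)|\le(\rho_0+2\rho_m)\sum_{0\le n<M}\rho_n.$$
Since $\frac1M\sum\rho_n\to\mathbb E\rho_0$ in $L^2$, the limits exist along a subsequence and satisfy (i).

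For (ii) with $v=1$, replace $m$ by $m+1$ and use (4.1). The boundary terms are $O(1/M)$ by the last display. Iteration gives all $v$. Part (iii) follows from (4.2) and the mean ergodic theorem. For (iv), take expectations in (4.3) and sum over $m$. By stationarity, the first two terms sum to $-\mathbb E\|x_{Mh}\|^2=O(M)$. ∎

THEOREM 4.4 (nonanticipation). *For every profile of a stationary run, $\hat s_t$ is a function of $(i_u)_{u\le t}$, and $\|\hat s_t\|_2^2=\mathbb E\|s_t\|^2$.*

Thus the profile accounts for all the energy of the run, and it does not depend on future indices.

*Proof.* Let $\tau$ be a rule. Split each set $\{\tau=v\}$ into finitely many products of cylinders, with indicators $f\otimes g$. Apply Lemma 4.3(ii) and (iii) to the pairs $(f,g\circ S^{-v})$ and sum. For the cocycle $(\hat x_{vh})$ this gives $\mathbb E\,\Theta_\tau\le\sum_j\Sigma_j(1,1)$. So Theorem 3.2 applies. Fix $\epsilon>0$, and take $b$ and the sets $V$ from that theorem. Below, $o(1)$ refers to $|V|\to\infty$ with $b$ fixed.

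Let $f$ be the indicator of a cylinder on which $i_j$ is constant. By Definition 4.1(i),
$$f_nf_m\,\sigma_j(n,m)\ge f_nf_m\langle s_{nh+j},x_{mh+j+1}-x_{mh}\rangle.$$
Hence $\Sigma_j(f,f)\ge\langle\mathbb E[f\hat s_j],\mathbb E[f\hat x_{j+1}]\rangle$. The average of $f\circ S^{-v}$ over $v\in V$ tends to $\mathbb Ef$ in $L^2$, because $f$ is local. So Lemma 4.3(i) and (ii) give
$$\big\langle\mathbb E[f\hat s_j],\,\mathbb E[f(\hat x_{j+1}-z_V)]\big\rangle\le\Sigma_j(f,1)\,\mathbb Ef+o(1). \tag{4.5}$$
The same is true for every translate of $V$.

For $-bh\le t<0$, let $F_t$ be conditional expectation given $i_{-bh},\dots,i_t$, and let $F_{-bh-1}:=\mathbb E$. Write $j(t)$ for $t\bmod h$. Shift (4.5) to time $t$, divide by $\mathbb Ef$, and sum over the atoms of $F_t$. We obtain
$$\langle\hat s_t,F_t(\hat x_{t+1}-z_V)\rangle_2\le\Sigma_{j(t)}(1,1)+o(1).$$
Put $U_t:=\|F_{t-1}(\hat x_t-z_V)\|_2^2$. Then
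$$U_t\le\|F_t(\hat x_t-z_V)\|_2^2\le U_{t+1}+2\Sigma_{j(t)}(1,1)+\|F_t\hat s_t\|_2^2+o(1).$$
Sum over $t$, using Lemma 4.3(iv) and $U_0=\|E_{[-b,0)}z_V\|_2^2\le\epsilon b$. Let $|V|\to\infty$ and divide by $b$. This leaves
$$\mathcal E-\epsilon\le\sum_{0\le j<h}\big\|\mathbb E[\hat s_j\mid i_u,\ u\le j]\big\|_2^2\le\sum_{0\le j<h}\|\hat s_j\|_2^2\le\mathcal E.$$
The last two inequalities hold term by term. Since $\epsilon$ is arbitrary, they are equalities. ∎

Let $\lambda_M$ be the minimum of $\frac1N\sum_i\|z-c_i\|^2$ over
$$z\in\operatorname{conv}\{x_t:|t|\le Mh\},\qquad c_i\in\operatorname{conv}\{x_{t+1}:|t|\le Mh,\ i_t=i\}.$$

COROLLARY 4.5. *If $\mathcal A=\mathcal A_p$, then every stationary run satisfies $\inf_M\mathbb E\lambda_M\le\mathcal E/p$.*

*Proof.* Fix a profile, and choose $j\in[0,p)$ with $\mathbb E\|s_j\|^2\le\mathcal E/p$. Let $\tau_i$ be the latest of the times $j,\ j-h,\ j-2h,\dots$ at which the index is $i$. It has geometric tails, so the series below converge.

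For $v\ge1$, the event $\{\tau_i\le j-vh\}$ depends only on the indices at the times $j-(v-1)h,\dots,j-h,j$. By Theorem 4.4, it is independent of all $\hat s_t$ and $i_t$ with $t<j-(v-1)h$. The increment of $\hat x$ over any $h$ consecutive steps has mean zero. Therefore
$$\mathbb E[\hat x_{\tau_i}-\hat x_j]=\sum_{v\ge1}\mathbb E\big[(\hat x_{j-vh}-\hat x_{j-(v-1)h})\,1_{\tau_i\le j-vh}\big]=0,$$
$$\mathbb E\,\hat s_{\tau_i}=\sum_{v\ge0}(1-1/N)^v\,\mathbb E[\hat s_j1_{i_j=i}]=\mathbb E[\hat s_j\mid i_j=i].$$
Consequently,
$$\frac1N\sum_i\|\mathbb E[\hat x_{\tau_i+1}-\hat x_j]\|^2\le\|\hat s_j\|_2^2\le\mathcal E/p. \tag{4.6}$$

Let $\tau_i^r:=\tau_i$ if $\tau_i>j-rh$. Otherwise let $\tau_i^r:=p+i-1$, a time at which the index is always $i$. Then $\tau_i^r$ is local. For $M>r$, the points
$$z:=\frac1M\sum_{0\le n<M}x_{nh+j},\qquad c_i:=\frac1M\sum_{0\le n<M}x_{nh+\tau_i^r(S^nw)+1}$$
are admissible in the definition of $\lambda_M$. Each $c_i-z$ is a finite signed sum of terms $a_M(f,t)$. So (4.1) gives $\mathbb E\|c_i-z\|^2\to\|\mathbb E[\hat x_{\tau_i^r+1}-\hat x_j]\|^2$. Let $r\to\infty$ and use (4.6). ∎

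## 5. The harvest: Rates of convergence

**Setting.** We take $\mathcal A=\mathcal A_p$, so that $q=N^p$ and $h=p+N$.

### Theory

DEFINITION 5.1. A word in $\mathcal A^M$ is *$k$-uniform* if every element of $\mathcal A^k$ occurs in it at least $(1-1/k)q^{-k}M$ times.

THEOREM 5.2 (finite runs). *For all $N,p$ and $\delta>0$ there is an integer $k$ with the following property. Let $C_1,\dots,C_N$ be nonempty closed convex sets in any Hilbert space; they need not intersect. Run (1.1) from any point along any $k$-uniform word in $\mathcal A^M$. Then some $z\in\operatorname{conv}\{x_0,\dots,x_{Mh}\}$ satisfies*
$$D(z)\le\frac{1+\delta}{pM}\sum_{0\le t<Mh}\|x_t-x_{t+1}\|^2.$$

*Proof.* We use the correspondence principle of ergodic theory [6]. Suppose there is a counterexample for every $k\ge2$. Its number $M_k$ of sweeps is at least $q^k$. Rescale it so that the minimum of $D$ on the convex hull of the run is $1$. Then
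$$\frac1{M_k}\sum_t\|s_t\|^2\le\frac p{1+\delta}.$$

Extend the run in both directions by zero steps and arbitrary sweeps. Move the origin to a uniformly chosen sweep of the original run. The laws of the control and of the Gram matrix $(\langle s_t,s_u\rangle)$ are tight in the product topology. Take a weak limit.

This limit is shift invariant. Its control is uniformly distributed, by $k$-uniformity. Its energy is at most $p/(1+\delta)$, by lower semicontinuity. Each inequality in Definition 4.1(i), and each inequality $\lambda_M\ge1$, is a closed condition on finitely many coordinates that holds with probability tending to $1$. All of them therefore hold almost surely in the limit.

The Bernoulli shift is ergodic, so almost every ergodic component of the limit still has a uniformly distributed control. Choose such a component in which the almost sure conditions hold and $\mathcal E\le p/(1+\delta)$. Realizing the Gram matrices in $\ell_2$ gives a stationary run with $\lambda_M\ge1$ for all $M$. This contradicts Corollary 4.5. ∎

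To cover relaxations and supersets, we call a sequence *$\nu$-attracted along $(i_t)$*, where $0<\nu\le1$, if
$$\|x_{t+1}-c\|^2\le\|x_t-c\|^2-\nu\,d^2(x_t,C_{i_t})\qquad\text{for all }t\text{ and all }c\in C_{i_t}. \tag{5.1}$$
Algorithm (1.1) has $\nu=1$. Put
$$c(\nu):=\frac{\nu}{(1+\sqrt{1-\nu})^2},$$
so that $c(1)=1$ and $c(\nu)\ge\nu/4$.

LEMMA 5.3 (comparison). *Suppose $C\ne\emptyset$ and $(x_t)$ is $\nu$-attracted. Let $y_0:=x_0$ and $y_{t+1}:=P_{i_t}y_t$. Then for every $m$,*
$$c(\nu)\sum_{0\le t<m}\|y_t-y_{t+1}\|^2\le d^2(x_0,C)-d^2(x_m,C).$$

*Proof.* Put $a_t:=d(x_t,C_{i_t})$ and $b_t:=\|y_t-y_{t+1}\|$. By Facts 1.2(i), and then by (5.1) with $c=y_{t+1}$,
$$\|x_t-y_t\|^2\ge\|x_t-y_{t+1}\|^2+b_t^2-2a_tb_t\ge\|x_{t+1}-y_{t+1}\|^2+\nu a_t^2+b_t^2-2a_tb_t.$$
Let $A^2:=\sum a_t^2$ and $Y^2:=\sum b_t^2$. Summation gives $Y^2-2AY+\nu A^2\le0$, so $Y\le(1+\sqrt{1-\nu})A$. Finally, (5.1) with $c=P_Cx_0$ gives $\nu A^2\le d^2(x_0,C)-d^2(x_m,C)$. ∎

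THEOREM 5.4 (normal controls). *For all $N,p$ and $\epsilon\in\,]0,1[$ there is a number $\kappa_0=\kappa_0(N,p,\epsilon)$ with the following properties. Suppose $C\neq\emptyset$ and $(x_t)$ is $\nu$-attracted along a normal control with spacing $p$. Put*
$$\alpha:=(1-\epsilon)\,c(\nu)\,\frac p{p+N}.$$

(i) (linear regularity) *If (1.2) holds on $B$ with $\kappa\ge\kappa_0$, then $x_t\to x^*\in C$ and*
$$\limsup_t\frac1t\log\|x_t-x^*\|^2\le-\frac\alpha{\kappa^2}.$$

(ii) (Hölder regularity) *If $d^{2\eta}(x,C)\le\kappa^2D(x)$ on $B$, where $\eta>1$ and $\kappa>0$ is arbitrary, then $x_t\to x^*\in C$ and*
$$\limsup_t\ t\,d^{2\eta-2}(x_t,C)\le\frac{\kappa^2}{\alpha(\eta-1)}.$$

(iii) (no regularity) *If $(x_t)$ is generated by (1.1) and we take $\nu=1$, then*
$$\min\{D(z):z\in\operatorname{conv}\{x_0,\dots,x_t\}\}\le\frac{d^2(x_0,C)}{\alpha t}\qquad\text{for all }t\ge t_0,$$
*where $t_0$ depends only on the control and on $\epsilon$.*

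*Proof.* Choose $\delta>0$ with $(1-2\delta)/(1+2\delta)^2\ge1-\epsilon$, and take $k$ from Theorem 5.2. By the law of large numbers, there is $M$ such that at least a fraction $1-\delta$ of the words in $\mathcal A^M$ are $k$-uniform. Set $\kappa_0:=Mh/\delta$.

Cut the control into stretches of $M$ sweeps, and call a stretch *good* if it is $k$-uniform. By normality, there is $t_0$ such that at least $(1-2\delta)t/(Mh)$ good stretches are completed by each time $t\ge t_0$.

Consider a good stretch leading from $x$ to $x^+$. Write $d:=d(x,C)$ and $d_+:=d(x^+,C)$. Run (1.1) from $x$ along this stretch, and let $Y^2$ be the sum of its squared steps. This run stays in $B$. Theorem 5.2 and Lemma 5.3 give a point $z$ in its convex hull with
$$D(z)\le\frac{(1+\delta)Y^2}{pM},\qquad\|x-z\|\le\sqrt{Mh}\,Y,\qquad c(\nu)Y^2\le d^2-d_+^2. \tag{5.2}$$
The distance to $C$ never increases. So the numbers $c(\nu)Y^2$ sum to at most $d^2(x_0,C)$ over all good stretches. Choosing the completed good stretch with the smallest $Y$ proves (iii).

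For (i), put $\eta:=1$. In both (i) and (ii), (5.2) gives
$$d\le\Big(\kappa Y\sqrt{\tfrac{1+\delta}{pM}}\Big)^{1/\eta}+\sqrt{Mh}\,Y.$$
It follows that $d^\eta\le(1+2\delta)\kappa Y/\sqrt{pM}$. In case (i) this holds for every good stretch, because $\kappa\ge\kappa_0$. In case (ii) it holds for all but finitely many, because $Y\to0$. Thus
$$d_+^2\le d^2-a\,d^{2\eta},\qquad a:=\frac{c(\nu)\,pM}{(1+2\delta)^2\kappa^2}.$$
For $\eta=1$ we get $d_+^2\le e^{-a}d^2$. For $\eta>1$ we get $d_+^{2-2\eta}\ge d^{2-2\eta}+(\eta-1)a$, unless $d_+=0$. Count the good stretches and apply Facts 1.2(ii). ∎

### Examples

EXAMPLE 5.5 (linearly focusing algorithms). Let
$$x_{t+1}=x_t+\alpha_t(P_{C^{(t)}}x_t-x_t),$$
where $C^{(t)}\supseteq C_{i_t}$ is closed and convex and the $\alpha_t$ lie in a compact subset of $]0,2[$. Suppose $d(x_t,C^{(t)})\ge\beta\,d(x_t,C_{i_t})$ for some $\beta\in\,]0,1]$. By [2, Cor. 2.5], (5.1) holds with $\nu=\beta^2\inf_t\alpha_t(2-\alpha_t)$. Theorem 5.4 therefore applies, even if the supersets and relaxation parameters are chosen with knowledge of the future control. This includes subgradient algorithms under the hypotheses of [2, Thm. 7.12].

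EXAMPLE 5.6 (polynomial inequalities). Intersecting subsets of a Euclidean space that are defined by finitely many convex polynomial inequalities satisfy a Hölder error bound on $B$ (Borwein, Li, and Yao [3]). Theorem 5.4(ii) applies to them, with no condition on $\kappa$.

EXAMPLE 5.7 (the constant is optimal). *For each $N$ there are closed convex cones in $\mathbb R^{N+1}$ that satisfy (1.2) with arbitrarily large $\kappa$, and a starting point $x_0\notin C$, such that every control in (1.1) gives*
$$d^2(x_t,C)\ge\Big(1-\frac{1+O(N^{-1/3})}{\kappa^2}\Big)^td^2(x_0,C)\qquad\text{for all }t.$$

*Proof.* Let $\ell:=N^{1/3}$ and let $\delta>0$ be small. Put
$$Z:=\{(r,u)\in\mathbb R\times\mathbb R^N:\ u\ge0,\ \|u\|\le\delta\sqrt\ell\,r\},\qquad C_i:=\{(r,u)\in Z:\ u_i\ge\delta r\}.$$
For $x=(r,u)\in Z$ we have $d(x,C_i)\ge(\delta r-u_i)^+/\sqrt{1+\delta^2}$ and $\|x\|\le r\sqrt{1+\ell\delta^2}$. The triangle inequality gives $\|x\|^2\le\kappa^2D(x)$, where
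$$\kappa:=\frac{\sqrt{(1+\delta^2)(1+\ell\delta^2)}}{\delta\,(1-1/\ell)}.$$
This extends to all $x$, because $D(x)\ge d^2(x,Z)+D(P_Zx)$ and $\|x\|^2=d^2(x,Z)+\|P_Zx\|^2$. In particular, $C=\{0\}$.

Suppose $x=(r,u)\in Z\setminus C_i$. Replace $u_i$ by $\delta r$, and multiply the other coordinates of $u$ by $\sqrt{1-1/\ell}$. The result lies in $C_i$, so $d^2(x,C_i)\le\delta^2r^2(1+1/\ell)$. Hence, for all $x\in Z$ and all $i$,
$$\|P_ix\|^2=\|x\|^2-d^2(x,C_i)\ge\big(1-\delta^2(1+1/\ell)\big)\|x\|^2.$$
Start in $Z\setminus\{0\}$. The iterates stay in $Z$, and $\kappa\delta\to(1-1/\ell)^{-1}$ as $\delta\to0$. ∎

### Final remarks

The compactness argument in Theorem 5.2 gives no value for $\kappa_0$, and we make no claim about practical speed. The gap between deterministic and randomized finite-sum optimization found by Woodworth and Srebro [15] suggests that some threshold is needed.

Example 5.7 concerns unrelaxed projections. It says nothing about overrelaxation or momentum.

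The inserted sweeps are used in (4.2). We do not know whether they can be omitted.

## References

[1] V. N. Agafonov, *Normal sequences and finite automata*, Soviet Math. Dokl., 9 (1968), pp. 324–325.

[2] H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., 38 (1996), pp. 367–426.

[3] J. M. Borwein, G. Li, and L. Yao, *Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets*, SIAM J. Optim., 24 (2014), pp. 498–527.

[4] D. G. Champernowne, *The construction of decimals normal in the scale of ten*, J. London Math. Soc., 8 (1933), pp. 254–260.

[5] H. Crauel, *Non-Markovian invariant measures are hyperbolic*, Stochastic Process. Appl., 45 (1993), pp. 13–28.

[6] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton University Press, 1981.

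[7] W. H. Gottschalk and G. A. Hedlund, *Topological Dynamics*, American Mathematical Society, 1955.

[8] L. K. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist., 15 (1987), pp. 880–882.

[9] I. Necoara, P. Richtárik, and A. Patrascu, *Randomized projection methods for convex feasibility: Conditioning and convergence rates*, SIAM J. Optim., 29 (2019), pp. 2814–2852.

[10] A. Nedić, *Random projection algorithms for convex set intersection problems*, in Proc. 49th IEEE Conference on Decision and Control, 2010.

[11] I. Niven and H. S. Zuckerman, *On the definition of normal numbers*, Pacific J. Math., 1 (1951), pp. 103–109.

[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[13] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl., 15 (2009), pp. 262–278.

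[14] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program., 185 (2021), pp. 487–520; arXiv:1604.07130.

[15] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016; arXiv:1605.08003.

[16] A. Zhai, *A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate*, Probab. Theory Related Fields, 170 (2018), pp. 821–845.
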